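# Factor analysis with finite data: sharp stability bounds and correlated noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust factor analysis looks for a covariance matrix $\Sigma=R+D$, with $R\succeq0$ of minimum trace and $D\succeq0$ diagonal, within a Kullback–Leibler tolerance $\delta$ of the sample covariance $\hat\Sigma$. Ciccone, Ferrante and Zorzi showed that the dual problem has a unique solution. We determine how sensitive the solutions are to the data. For $n\times n$ matrices $\hat\Sigma$ with spectrum in a fixed positive interval, the worst-case Lipschitz constants of $\Sigma$, of the dual matrix and of $R$ have exact orders $n$, $n^3\delta^{-1/2}$ and $n^{3/2}\delta^{-1/4}$. No rank, incoherence or genericity condition is needed. Uniqueness and stability of the dual solution extend to weighted traces and to noise correlated along any graph. The primal solution is unique for all weights and data if and only if that graph is chordal.

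## I. Introduction

Minimum trace factor analysis splits a covariance matrix into a diagonal part $D$, due to idiosyncratic noise, and a positive semidefinite part $R$ of least trace, due to common factors. The method goes back to Ledermann [4]. Its solution is unique [5], [6], its sampling theory was begun in [7], and conditions under which it recovers a given low-rank matrix are found in [8].

A unique solution can still be very sensitive to the data. Take $a>1$, put $\eta=a-a^{-1}$, and consider one factor with loadings $(a,a^{-1},\eta)$. Exchange the first two loadings while keeping the observed variances fixed. The covariance matrix changes by an amount of order $\eta^2$, whereas $R$ changes by an amount of order $\eta$. Section VI shows that both decompositions have minimum trace. Thus the classical solution is not a Lipschitz function of the data, even for well-conditioned $3\times3$ matrices.

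To allow for estimation error, Ciccone, Ferrante and Zorzi [1] let $\Sigma$ vary in a Kullback–Leibler ball around $\hat\Sigma$. Their main theorem, proved in [2], is that the dual problem has exactly one solution $(\lambda,X)$. They also reduce primal uniqueness to a property of a linear system built from this solution. An extension to ARMA models appears in [3]. For a least-squares relaxation, Li and Shkolnik [10] prove uniqueness and, under incoherence, a perturbation bound for the factor space. General perturbation theory [11], [12] gives criteria for local Lipschitz continuity. To our knowledge, the sensitivity of the problem of [1] as a function of $n$ and $\delta$ has not been determined.

Our main result determines it. Let $\delta\le1$, and take two sample covariances with spectra in $[\kappa^{-1},\kappa]$, at Frobenius distance $\varepsilon$, whose optimal $R$ is nonzero. Their solutions satisfy

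$$
\begin{aligned}
\|\Sigma_1-\Sigma_2\|&\le C\,n\,\varepsilon,\\
\|X_1-X_2\|&\le C\,n^{3}\delta^{-1/2}\varepsilon,\\
\|R_1-R_2\|&\le C\,n^{3/2}\delta^{-1/4}\varepsilon,
\end{aligned}\tag{1}
$$

where $C$ depends only on $\kappa$. These bounds are global, so they hold across changes of rank and when some noise variances vanish. For $\kappa\ge9$, every $n\ge3$ and every $\delta$ below an absolute constant, a single pair of matrices attains all three up to constant factors.

We also remove the assumption of diagonal noise. Dual uniqueness and the first two bounds hold for every sparsity pattern of $D$ and every weighted trace, with $\kappa$ also bounding the spectrum of the weight. The third holds for block-diagonal noise and, with a constant depending on the pattern and weight, for every chordal pattern. For any other pattern, primal uniqueness fails for some weight. This part builds on Qi's connection between chordality and nondegeneracy in matrix completion [13].

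Section II sets up the problem and Section III derives its optimality conditions. The dual solution is studied in Section IV and the primal solution in Section V. Section VI proves that (1) cannot be improved, and Section VII concludes.

*Notation:* $\mathbf Q_n$ is the space of real symmetric $n\times n$ matrices, with $\langle A,B\rangle=\operatorname{tr}(AB)$. We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm, $|\cdot|$ for the determinant and $\operatorname{eig}_{\max}$ for the largest eigenvalue. The symbol $\oplus$ denotes a block-diagonal sum, and $\mathbf 1$ is the vector of ones. The positive and negative parts of $\Delta\in\mathbf Q_n$ are $\Delta_\pm\succeq0$, so that $\Delta=\Delta_+-\Delta_-$. For $A,B\succeq0$ we use that $\langle A,B\rangle\ge0$, with equality exactly when $AB=0$, and that $\langle A^2,B\rangle\le\|A\|_2\langle A,B\rangle$. A *hole* of a graph is an induced cycle of length at least four. A graph without holes is *chordal*.

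## II. Problem Formulation

Let $G$ be a graph on $\{1,\dots,n\}$ whose edges are the pairs of variables allowed to have correlated noise. Let $\mathbf S_G\subseteq\mathbf Q_n$ consist of the matrices that vanish at every pair of distinct nonadjacent vertices, and let $\pi$ be the orthogonal projection onto $\mathbf S_G$. For $\Sigma,Z\succ0$, twice the Gaussian Kullback–Leibler divergence is

$$
\varphi(\Sigma,Z):=-\log|\Sigma|+\log|Z|+\operatorname{tr}(\Sigma Z^{-1})-n .
$$

Given $\hat\Sigma\succ0$, a weight $W\succ0$ and a tolerance $\delta>0$, we consider

$$
\begin{aligned}
\min_{R,D}\quad&\langle W,R\rangle\\
\text{subject to}\quad&R,D\succeq0,\quad D\in\mathbf S_G,\\
&\Sigma:=R+D\succ0,\quad\varphi(\Sigma,\hat\Sigma)\le\delta .
\end{aligned}\tag{2}
$$

The problem of [1] is the *standard case*, in which $G$ has no edges and $W=I$. The sublevel sets of $\varphi(\cdot,\hat\Sigma)$ are compact and $(\hat\Sigma,0)$ is feasible, so (2) has a solution.

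### A. The range of $\delta$

Put

$$
\delta_{\max}(\hat\Sigma):=\min\{\varphi(D,\hat\Sigma):D\in\mathbf S_G,\ D\succ0\}.
$$

An optimal $R$ is nonzero exactly when $\delta<\delta_{\max}(\hat\Sigma)$. As in [1], this is the range of interest. For quantitative statements we fix $\kappa\ge1$ and use the class

$$
\mathcal U(\kappa,\delta):=\{\hat\Sigma:\ \kappa^{-1}I\preceq\hat\Sigma\preceq\kappa I,\ \ \delta<\delta_{\max}(\hat\Sigma)\}.
$$

The letters $c,C$ denote positive constants that depend only on $\kappa$ and may change from line to line.

### B. Two properties of the divergence

Expanding the definition of $\varphi$ gives

$$
\varphi(\Sigma',\hat\Sigma)=\varphi(\Sigma,\hat\Sigma)+\langle\hat\Sigma^{-1}-\Sigma^{-1},\Sigma'-\Sigma\rangle+\varphi(\Sigma',\Sigma).\tag{3}
$$

We also need a comparison with the Frobenius norm that does not depend on $n$.

**Lemma 2.1.** *If $\Sigma$ and $Z$ have spectra in $[c,C]$, then*

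$$
\varphi(\Sigma,Z),\qquad\|\Sigma-Z\|^2,\qquad\|\Sigma^{-1}-Z^{-1}\|^2
$$

*are within constant factors of one another. The hypothesis holds if $\varphi(\Sigma,Z)\le1$ and one of the two matrices has spectrum in $[\kappa^{-1},\kappa]$.*

*Proof.* Let $s_i$ be the eigenvalues of $Z^{-1/2}\Sigma Z^{-1/2}$. Then

$$
\varphi(\Sigma,Z)=\sum_i(s_i-1-\log s_i),\qquad
\|Z^{-1/2}(\Sigma-Z)Z^{-1/2}\|^2=\sum_i(s_i-1)^2 .
$$

The two summands are comparable on compact subsets of $(0,\infty)$. Together with $\Sigma^{-1}-Z^{-1}=\Sigma^{-1}(Z-\Sigma)Z^{-1}$, this gives the first claim. If $\varphi\le1$, each $s_i$ lies in the compact set $\{s>0:s-1-\log s\le1\}$, which gives the second. ∎

## III. Dual Problem

We extend the dual of [1] to our setting. Call $(\lambda,X)\in\mathbb R\times\mathbf Q_n$ *dual feasible* if

$$
\begin{gathered}
\lambda>0,\qquad\hat\Sigma^{-1}+\lambda^{-1}X\succ0,\qquad\Lambda:=W-X\succeq0,\\
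X=\Theta-\Gamma\quad\text{for some }\Theta\in\mathbf S_G^\perp,\ \Gamma\succeq0 .
\end{gathered}\tag{4}
$$

The dual problem is to maximize

$$
J(\lambda,X):=\lambda\big(\log|\hat\Sigma^{-1}+\lambda^{-1}X|+\log|\hat\Sigma|-\delta\big)
$$

subject to (4). In the standard case, the last condition in (4) says that $X$ has nonpositive diagonal, and $-J$ is the function $F$ minimized in [1]. Throughout, we write $\mu:=1/\lambda$.

**Proposition 3.1.** *Feasible pairs $(R,D)$ and $(\lambda,X)$ are both optimal if*

$$
\Sigma^{-1}=\hat\Sigma^{-1}+\mu X,\qquad\varphi(\Sigma,\hat\Sigma)=\delta,\qquad\Lambda R=0,\qquad\Gamma D=0 .\tag{5}
$$

*Conversely, let $\delta<\delta_{\max}(\hat\Sigma)$. Then the dual problem has a solution, and any primal and dual solutions satisfy (5) for every choice of $\Gamma$ in (4).*

*Proof.* Put $Z=(\hat\Sigma^{-1}+\mu X)^{-1}$. Since $\langle X,D\rangle=-\langle\Gamma,D\rangle$, direct expansion gives

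$$
\langle W,R\rangle-J(\lambda,X)=\langle\Lambda,R\rangle+\langle\Gamma,D\rangle+\lambda\big(\delta-\varphi(\Sigma,\hat\Sigma)\big)+\lambda\varphi(\Sigma,Z).
$$

The four terms on the right are nonnegative, and they all vanish exactly when (5) holds. It therefore remains to exhibit feasible pairs satisfying (5) when $\delta<\delta_{\max}$.

Let $(R,D)$ solve (2). For small $t>0$, the pair $(\hat\Sigma-tI,tI)$ is strictly feasible. By the Kuhn–Tucker theorem [15, §28], there is $\lambda\ge0$ such that $\lambda(\varphi(\Sigma,\hat\Sigma)-\delta)=0$ and $(R,D)$ minimizes $\langle W,R\rangle+\lambda\varphi(R+D,\hat\Sigma)$ under the remaining constraints. If $\lambda=0$, comparison with $(0,I)$ gives $R=0$, which is excluded. Hence $\lambda>0$ and $\varphi(\Sigma,\hat\Sigma)=\delta$.

Set $X=\lambda(\Sigma^{-1}-\hat\Sigma^{-1})$. First-order optimality in $R$ gives $W-X\succeq0$ and $\langle W-X,R\rangle=0$. First-order optimality in $D$ gives $\langle X,D\rangle=0$ and places $-X$ in the dual cone of $\{D\in\mathbf S_G:D\succeq0\}$. Because $\mathbf S_G$ contains the positive definite matrix $I$, this dual cone is the sum of $\mathbf S_G^\perp$ and the positive semidefinite cone [15, §16]. Thus (4) and (5) hold. ∎

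All our examples are obtained by prescribing a solution and then constructing the data.

**Lemma 3.1.** *Let $R\succeq0$ be nonzero and let $D\in\mathbf S_G$ be positive definite. Let $\Lambda\succeq0$ satisfy $\pi(\Lambda)=\pi(W)$ and $\Lambda R=0$. For every $\delta>0$ there are $\mu>0$ and $\hat\Sigma\succ0$ such that (4) and (5) hold with $X=W-\Lambda$ and $\Gamma=0$. In particular, $(R,D)$ is optimal and $\delta<\delta_{\max}(\hat\Sigma)$.*

*Proof.* We have $X\in\mathbf S_G^\perp$. Let $x_i$ be the eigenvalues of $\Sigma^{1/2}X\Sigma^{1/2}$. Their sum is $\langle X,\Sigma\rangle=\langle W,R\rangle>0$, so $x_{\max}>0$. For $0\le\mu<1/x_{\max}$, the matrix $\hat\Sigma=(\Sigma^{-1}-\mu X)^{-1}$ is positive definite, and

$$
\varphi(\Sigma,\hat\Sigma)=\sum_i\big(-\mu x_i-\log(1-\mu x_i)\big).
$$

This expression is continuous, vanishes at $\mu=0$ and diverges as $\mu\to1/x_{\max}$. It therefore takes the value $\delta$. ∎

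## IV. Uniqueness and Stability of the Solution for the Dual Problem

### A. Uniqueness

The multiplier $\mu$ can be expressed as an eigenvalue. This gives uniqueness and will later control the variation of $\mu$.

**Theorem 4.1.** *For every $G$, every $W\succ0$ and every $0<\delta<\delta_{\max}(\hat\Sigma)$, the dual problem has exactly one solution. All primal solutions have the same sum $\Sigma$, and*

$$
\mu=\operatorname{eig}_{\max}\big(W^{-1/2}(\Sigma^{-1}-\hat\Sigma^{-1})W^{-1/2}\big).\tag{6}
$$

*Proof.* The first equation in (5) holds for every primal solution paired with every dual solution. Hence $\Sigma$ and $\mu X$ are unique. Since $\Lambda R=0$ and $R\ne0$, the matrix $\Lambda\succeq0$ is singular. Consequently $W^{-1/2}XW^{-1/2}=I-W^{-1/2}\Lambda W^{-1/2}$ has largest eigenvalue one. This proves (6), which determines $\mu$ and then $X$. ∎

### B. Stability

For the estimates we assume

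$$
0<\delta\le1,\qquad\kappa^{-1}I\preceq W\preceq\kappa I .\tag{7}
$$

We first bound a single solution.

**Lemma 4.1.** *Assume (7) and let $\hat\Sigma\in\mathcal U(\kappa,\delta)$. Then $cI\preceq\Sigma\preceq CI$ and*

$$
\operatorname{tr}\Lambda,\ \operatorname{tr}\Gamma,\ \|X\|\le Cn,\qquad\frac{c\sqrt\delta}{n}\le\mu\le C\sqrt\delta .
$$

*Proof.* Lemma 2.1 gives the bounds on $\Sigma$. By (5), $\langle X,D\rangle=0$, so

$$
c\operatorname{tr}\Lambda\le\langle\Lambda,\Sigma\rangle=\langle\Lambda,D\rangle=\langle W,D\rangle\le Cn .
$$

Hence $\|X\|\le\|W\|+\operatorname{tr}\Lambda\le Cn$. Since $\Theta$ has zero diagonal, $\operatorname{tr}\Gamma=-\operatorname{tr}X\le\operatorname{tr}\Lambda$.

By Lemma 2.1, $\mu\|X\|=\|\Sigma^{-1}-\hat\Sigma^{-1}\|$ lies between $c\sqrt\delta$ and $C\sqrt\delta$. The lower bound on $\mu$ follows, and (6) gives the upper bound. ∎

Now take $\hat\Sigma_1,\hat\Sigma_2\in\mathcal U(\kappa,\delta)$. Choose primal and dual solutions for each, indexed accordingly, and put

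$$
\varepsilon:=\|\hat\Sigma_1-\hat\Sigma_2\|,\qquad S:=\Sigma_1-\Sigma_2,\qquad m:=\langle X_1-X_2,S\rangle .
$$

We have $X_1-X_2=\Lambda_2-\Lambda_1$ and $\pi(X_1-X_2)=\pi(\Gamma_2-\Gamma_1)$. Splitting $S$ as $(R_1-R_2)+(D_1-D_2)$ and using (5) gives

$$
m=\langle\Lambda_2,R_1\rangle+\langle\Lambda_1,R_2\rangle+\langle\Gamma_2,D_1\rangle+\langle\Gamma_1,D_2\rangle ,\tag{8}
$$

a sum of nonnegative terms. The central estimate bounds $m$ and $S$ together.

**Lemma 4.2.** *Under (7),*

$$
\|S\|\le Cn\varepsilon,\qquad|\mu_1-\mu_2|\le Cn\varepsilon,\qquad m\le Cn^3\delta^{-1/2}\varepsilon^2 .
$$

*Proof.* By symmetry we may assume $\mu_1\ge\mu_2$. Put $\theta=\mu_2/\mu_1\in(0,1]$. The function

$$
h(\Sigma):=\varphi(\Sigma,\hat\Sigma_1)-\varphi(\Sigma,\hat\Sigma_2)
$$

is affine. Its gradient $E=\hat\Sigma_1^{-1}-\hat\Sigma_2^{-1}$ satisfies $\|E\|\le C\varepsilon$. Both divergence constraints are active, so (3) and (5) give

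$$
\begin{aligned}
h(\Sigma_2)&=\mu_1\langle X_1,S\rangle+\varphi(\Sigma_2,\Sigma_1),\\
-h(\Sigma_1)&=-\mu_2\langle X_2,S\rangle+\varphi(\Sigma_1,\Sigma_2).
\end{aligned}
$$

Multiply the first identity by $\theta$ and add the second. Lemma 2.1 then yields

$$
\mu_2m+c\|S\|^2\le\theta h(\Sigma_2)-h(\Sigma_1)=-\langle E,S\rangle-(1-\theta)h(\Sigma_2).\tag{9}
$$

To estimate the last term, note that $h(\hat\Sigma_2)=\varphi(\hat\Sigma_2,\hat\Sigma_1)\ge0$. By Lemmas 2.1 and 4.1,

$$
-h(\Sigma_2)\le\langle E,\hat\Sigma_2-\Sigma_2\rangle\le C\varepsilon\sqrt\delta\le Cn\varepsilon\mu_1 .
$$

Formula (6) and Weyl's inequality give

$$
(1-\theta)\mu_1=\mu_1-\mu_2\le C(\|S\|+\varepsilon).\tag{10}
$$

Substituting these estimates in (9), we obtain

$$
\mu_2m+c\|S\|^2\le Cn\varepsilon(\|S\|+\varepsilon).
$$

Since $m\ge0$, this implies $\|S\|\le Cn\varepsilon$, and then $\mu_2m\le Cn^2\varepsilon^2$. The remaining claims follow from (10) and $\mu_2\ge c\sqrt\delta/n$. ∎

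The first two bounds in (1) are now within reach.

**Theorem 4.2.** *Assume (7). For every graph $G$ and all $\hat\Sigma_1,\hat\Sigma_2\in\mathcal U(\kappa,\delta)$,*

$$
\|\Sigma_1-\Sigma_2\|+|\lambda_1^{-1}-\lambda_2^{-1}|\le Cn\varepsilon,\qquad\|X_1-X_2\|\le Cn^3\delta^{-1/2}\varepsilon .
$$

*Proof.* The first bound is contained in Lemma 4.2. By (5),

$$
\mu_1(X_1-X_2)=(\Sigma_1^{-1}-\Sigma_2^{-1})-(\hat\Sigma_1^{-1}-\hat\Sigma_2^{-1})-(\mu_1-\mu_2)X_2 .
$$

By Lemmas 2.1, 4.1 and 4.2, the right side has norm at most $Cn^2\varepsilon$. Divide by $\mu_1\ge c\sqrt\delta/n$. ∎

## V. Recovering the Solution of the Primal Problem

In this section $0<\delta<\delta_{\max}(\hat\Sigma)$. Take the dual solution, fix $\Gamma$ as in (4), and put $M=\Lambda-\Gamma=W-\Theta$. By (5), every primal solution satisfies

$$
DM=\Sigma\Lambda,\qquad\text{where }\pi(M)=\pi(W).\tag{11}
$$

Accordingly, call the pair $(G,W)$ *regular* if, for all $M\in\mathbf Q_n$ and $\Delta\in\mathbf S_G$,

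$$
\pi(M)=\pi(W)\ \text{ and }\ \Delta M=0\quad\Longrightarrow\quad\Delta=0 .
$$

This is a form of constraint nondegeneracy [14]. It involves neither $\hat\Sigma$ nor $\delta$.

### A. Stability

Applying Theorem 4.2 directly to (11) would lose a factor $\delta^{-1/2}$. Using the complementarity terms in (8) instead halves the exponent.

**Theorem 5.1.** *Let $(G,W)$ be regular. Then (2) has exactly one solution, and $D$ is the only solution of (11) in $\mathbf S_G$. Under (7), for all $\hat\Sigma_1,\hat\Sigma_2\in\mathcal U(\kappa,\delta)$,*

$$
\|R_1-R_2\|+\|D_1-D_2\|\le C_{G,W,\kappa}\,\delta^{-1/4}\varepsilon .
$$

*If $G$ is a disjoint union of cliques, as in the standard case, then $(G,W)$ is regular and one may take $C_{G,W,\kappa}=Cn^{3/2}$.*

*Proof.* Regularity makes the solution of (11) unique, and $R=\Sigma-D$.

Put $\Delta=D_1-D_2=S-R_1+R_2$. Complementarity gives

$$
\Delta\Lambda_2^{1/2}=(S-R_1)\Lambda_2^{1/2},\qquad\Delta\Gamma_2^{1/2}=D_1\Gamma_2^{1/2}.
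$$

Since $R_1,D_1\preceq\Sigma_1\preceq CI$, equation (8) and Lemmas 4.1 and 4.2 imply

$$
\begin{aligned}
\langle\Delta^2,\Lambda_2+\Gamma_2\rangle
&\le2\|\Lambda_2\|_2\|S\|^2+2\|R_1\|_2\langle R_1,\Lambda_2\rangle+\|D_1\|_2\langle D_1,\Gamma_2\rangle\\
&\le C(n\|S\|^2+m)\le Cn^3\delta^{-1/2}\varepsilon^2 .
\end{aligned}\tag{12}
$$

Consider all triples $(\Delta',\Lambda,\Gamma)$ in which $\Delta'\in\mathbf S_G$ has norm one, $\Lambda,\Gamma\succeq0$ obey the trace bounds of Lemma 4.1, and $\pi(\Lambda-\Gamma)=\pi(W)$. They form a compact set. On this set $\langle\Delta'^2,\Lambda+\Gamma\rangle$ is positive, since otherwise $\Delta'\Lambda=\Delta'\Gamma=0$, contradicting regularity. Its minimum $\gamma>0$ depends only on $G,W,\kappa$. The left side of (12) is at least $\gamma\|\Delta\|^2$. This bounds $\Delta$, and hence $R_1-R_2=S-\Delta$.

Finally, let $G$ be a disjoint union of cliques. Then $\Delta^2\in\mathbf S_G$ for every $\Delta\in\mathbf S_G$, so $\langle\Delta^2,M\rangle=\langle\Delta^2,W\rangle$ whenever $\pi(M)=\pi(W)$. This proves regularity. It also gives

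$$
\langle\Delta^2,\Lambda_2+\Gamma_2\rangle\ge\langle\Delta^2,\Lambda_2-\Gamma_2\rangle\ge\kappa^{-1}\|\Delta\|^2,
$$

and the last assertion follows from (12). ∎

### B. Uniqueness under correlated noise

We next identify regular pairs. Part (i) below adapts Qi's nondegeneracy result for positive semidefinite completions [13] to matrices $M$ that may be indefinite. Part (ii) is the usual transversality argument for generic nondegeneracy; compare [12], [14].

**Lemma 5.1.** *(i) If $G$ is chordal, $(G,W)$ is regular for every $W\succ0$. (ii) For any $G$, the pair $(G,W)$ is regular for Lebesgue-almost every $W\succ0$.*

*Proof.* (i) Suppose that $\pi(M)=\pi(W)$ and $\Delta M=0$, with $0\ne\Delta\in\mathbf S_G$. Let $U$ index the nonzero rows of $\Delta$. Every nonempty chordal graph has a vertex whose neighbors form a clique [16]. Choose such a vertex $i$ in the graph induced on $U$, and let $K$ consist of $i$ and its neighbors in $U$. Row $i$ of $\Delta$ is supported on $K$, and $M_{KK}=W_{KK}\succ0$. Thus $0=(\Delta M)_{iK}=\Delta_{iK}W_{KK}$ forces that row to vanish, a contradiction.

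(ii) The symmetric matrices of a given rank form a smooth manifold, with tangent space $\{AM+MA^\top:A\in\mathbb R^{n\times n}\}$ at $M$. If $0\ne\Delta\in\mathbf S_G$ and $\Delta M=0$, then $\Delta$ is orthogonal to the image of this tangent space under $\pi$. So $\pi(M)$ is a critical value of the restriction of $\pi$ to the manifold. By Sard's theorem, the critical values for all ranks form a null subset of $\mathbf S_G$. Its preimage under $\pi$ is null in $\mathbf Q_n$. ∎

The exceptional weights in (ii) do not depend on the data. In particular, if $\hat\Sigma$ has a density, the scale-invariant choice $W=\hat\Sigma^{-1}$ almost surely gives a unique solution for every graph and every $0<\delta<\delta_{\max}$. Uniqueness for all weights, however, requires chordality.

**Theorem 5.2.** *Problem (2) has a unique solution for all $W,\hat\Sigma\succ0$ and all $0<\delta<\delta_{\max}(\hat\Sigma)$ if and only if $G$ is chordal. If $G$ is not chordal, there is a weight such that, for every $\delta>0$, some $\hat\Sigma$ admits a nontrivial segment of solutions, one of which has $\operatorname{rank}R=1$.*

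*Proof.* Sufficiency follows from Lemma 5.1 and Theorem 5.1.

Suppose that $1,\dots,\ell$ is a hole with adjacency matrix $A$. Put $t=\cos(2\pi/\ell)\in[0,1)$ and

$$
\begin{aligned}
W&=\big((1-t)I_\ell+t\mathbf 1\mathbf 1^\top\big)\oplus I,\\
\Lambda&=\big[\cos(2\pi(i-j)/\ell)\big]_{i,j\le\ell}\oplus I,\\
\Delta&=(2tI_\ell-A)\oplus0 .
\end{aligned}
$$

Then $W\succ0$, $\Lambda\succeq0$, $\Delta\in\mathbf S_G$ and $\Delta\Lambda=0$. Since the cycle is induced, $\pi(\Lambda)=\pi(W)$. The eigenvalues of the first block of $\Delta$ are $2t-2\cos(2\pi j/\ell)$ for $0\le j<\ell$, and exactly one is negative.

Apply Lemma 3.1 to $R=\Delta_-$ and $D=5I$. For $0\le s\le1$ we have

$$
R+s\Delta=(1-s)\Delta_-+s\Delta_+\succeq0,\qquad D-s\Delta\succ0,\tag{13}
$$

because $\|\Delta\|_2\le4$. These pairs have the same sum and all satisfy (5), so they are all optimal. ∎

### C. The unweighted trace

When $W=I$, part of the solution is unique for every graph. Moreover, long holes cannot make a solution with few factors ambiguous.

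**Proposition 5.1.** *Let $W=I$.*

*(i) Every solution satisfies $D_{ii}=(\Sigma\Lambda)_{ii}$. Thus the noise variances are unique.*

*(ii) If the shortest hole of $G$ has length $\ell$, any solution with $\operatorname{rank}R<\lfloor(\ell-1)/2\rfloor$ is the only solution.*

*(iii) If $G$ has a hole of length $2k$, then for every $\delta>0$ some $\hat\Sigma$ admits a nonunique solution with $\operatorname{rank}R=k-1$. Hence (ii) is sharp whenever $\ell$ is even.*

*Proof.* The matrix $M$ in (11) has unit diagonal and vanishes on the edges of $G$. Hence $(DM)_{ii}=D_{ii}$, which proves (i).

For (ii), suppose that $(R,D)$ and $(R+\Delta,D-\Delta)$ are distinct solutions. Then $\Delta\in\mathbf S_G$ has zero diagonal and $\Delta M=0$. If $\Delta_{ik}\ne0$, the equation $(\Delta M)_{ik}=0$ provides a vertex $j\ne k$, not adjacent to $k$, with $\Delta_{ij}\ne0$. Iterating gives an infinite sequence $p_1,p_2,\dots$ in which $\Delta_{p_sp_{s+1}}\ne0$, while $p_s$ and $p_{s+2}$ are distinct and nonadjacent.

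Choose $s,t$ with $t-s\ge2$ minimal such that $p_s,p_t$ are equal or adjacent. Then $t-s\ge3$. The two vertices cannot be equal, since $p_s,p_{t-1}$ would then be adjacent. Thus $p_s,\dots,p_t$ is a hole, and its first $\ell-1$ vertices form an induced path.

The principal submatrix of $\Delta$ on this path is tridiagonal, with zero diagonal and nonzero subdiagonal entries. Its spectrum is simple and symmetric about zero, so it has $\lfloor(\ell-1)/2\rfloor$ negative eigenvalues. By interlacing, $\Delta$ has at least as many. But $\Delta\succeq-R$ has at most $\operatorname{rank}R$ negative eigenvalues. This proves (ii).

For (iii), let $v,w$ be the indicator vectors of the odd and even vertices of the hole, and put $\Lambda=(vv^\top+ww^\top)\oplus I$. Let $\Delta$ have alternating entries $+1,-1$ on successive edges of the hole, and zeros elsewhere. Then $\pi(\Lambda)=I$ and $\Delta\Lambda=0$. On the hole, $\Delta$ has kernel $\operatorname{span}(v,w)$ and symmetric spectrum, so $\operatorname{rank}\Delta_-=k-1$. Lemma 3.1 and (13) apply as before. ∎

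## VI. Optimality of the Bounds

We return to the standard case and take $\kappa=9$, so that all constants are absolute. The construction has two blocks. The first is the three-variable example of the Introduction, which lies close to the unidentifiable case of a factor with only two nonzero loadings [9]. The second uses up almost all of the tolerance. A very small change in the second block can then multiply the tolerance left for the first by a constant factor.

Let $\Pi$ be the $3\times3$ permutation matrix that exchanges the first two coordinates.

**Lemma 6.1.** *There are absolute constants $L\ge2$ and $\eta_0>0$ with the following property. For $0<\eta\le\eta_0$, put $\tau_1=\eta^4$ and $\tau_2=L^4\eta^4$. There is a $3\times3$ matrix $\hat A\in\mathcal U(9,\tau_2)$ such that:*

*(i) $\|\hat A-\Pi\hat A\Pi\|\le C\eta^2$. At tolerance $\tau_1$, the solutions for these two matrices differ in norm by $2\eta^2$ in $\Sigma$, by $4$ in $X$, and by at least $2\eta$ in $R$.*

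*(ii) The solutions for $\hat A$ at tolerances $\tau_1$ and $\tau_2$ satisfy*

$$
c\eta^2\le\mu_1\le C\eta^2,\quad\mu_2\ge2\mu_1,\quad\|\Sigma_1-\Sigma_2\|\ge c\eta^2,\quad\|R_1-R_2\|\ge\eta/2 .
$$

*Proof.* Let $\eta\le1$ and choose $a>1$ with $a-a^{-1}=\eta$. Put

$$
u=(a,a^{-1},\eta)^\top,\quad z=(1,-1,-1)^\top,\quad R_1=uu^\top,\quad\Lambda_1=zz^\top .
$$

Choose the diagonal matrix $D_1$ so that every diagonal entry of $\Sigma_1=R_1+D_1$ equals $4$. Since $a^2<3$ and $u^\top u=2+2\eta^2$, we have $D_1\succeq I$ and $I\preceq\Sigma_1\preceq8I$.

The matrix $\Lambda_1$ has unit diagonal, and $z^\top u=0$. Lemma 3.1 therefore gives $\hat A$ for which $(R_1,D_1)$ is optimal at tolerance $\tau_1$, with $X_1=I-\Lambda_1$. By Lemma 2.1, $\|\hat A-\Sigma_1\|\le C\eta^2$. For small $\eta$, the spectrum of $\hat A$ thus lies in $[1/9,9]$, and $\hat A_{12}\ge1/2$. The latter inequality and Lemma 2.1 bound $\delta_{\max}(\hat A)$ below by an absolute constant $c_0\in(0,1]$.

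Conjugating the data by $\Pi$ conjugates the solution by $\Pi$. Write $\rho(R)=R_{11}-R_{22}$, so that $|\rho(R)|\le\|R-\Pi R\Pi\|$. Direct calculation gives

$$
\|\Sigma_1-\Pi\Sigma_1\Pi\|=2\eta^2,\quad\|X_1-\Pi X_1\Pi\|=4,\quad\rho(R_1)=\eta(a+a^{-1})\ge2\eta .
$$

This proves (i).

Now let $L\ge2$ and suppose that $\tau_2<c_0$. Apply Theorem 5.1 with $n=3$ to $\hat A$ and $\Pi\hat A\Pi$ at tolerance $\tau_2$. It gives

$$
|\rho(R_2)|\le\|R_2-\Pi R_2\Pi\|\le C\tau_2^{-1/4}\eta^2=C\eta/L .
$$

Lemma 4.1 gives $c\sqrt{\tau_k}\le\mu_k\le C\sqrt{\tau_k}$. None of these constants depends on $L$. Fix $L$ large enough that $|\rho(R_2)|\le\eta$ and $\mu_2\ge2\mu_1$. Then fix $\eta_0$ small enough for all the preceding requirements.

We obtain $\rho(R_1-R_2)\ge\eta$, and hence $\|R_1-R_2\|\ge\eta/2$. Finally, (6) gives $c\eta^2\le\mu_2-\mu_1\le C\|\Sigma_1-\Sigma_2\|$. ∎

Adding the second block gives the matching lower bounds.

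**Theorem 6.1.** *There are absolute constants $c,\delta_0>0$ such that, for every $n\ge3$ and $0<\delta\le\delta_0$, some distinct $\hat\Sigma_1,\hat\Sigma_2\in\mathcal U(9,\delta)$ satisfy, in the standard case,*

$$
\|\Sigma_1-\Sigma_2\|\ge cn\varepsilon,\quad
\|X_1-X_2\|\ge cn^3\delta^{-1/2}\varepsilon,\quad
\|R_1-R_2\|\ge cn^{3/2}\delta^{-1/4}\varepsilon .
$$

*Proof.* We first treat $n\ge n_0$, where the absolute constant $n_0\ge8$ is chosen below.

*The second block.* Put $p=n-3$ and

$$
B=\frac{\mathbf 1\mathbf 1^\top-I_p}{p-1}.
$$

This matrix has zero diagonal. Its eigenvalues are $1$, once, and $-1/(p-1)$, with multiplicity $p-1$. In particular $1\le\|B\|\le\sqrt2$. For $0\le b\le1/2$, define

$$
\psi(b):=\varphi\big(I_p,(I_p+bB)^{-1}\big)=-\log(1+b)-(p-1)\log\Big(1-\frac b{p-1}\Big).
$$

Then $b/(1+b)\le\psi'(b)\le2b/(1-b^2)$, so

$$
b/2\le\psi'(b)\le3b,\qquad b^2/4\le\psi(b)\le3b^2/2 .\tag{14}
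$$

*Choice of parameters.* Use Lemma 6.1 with $\eta^2=K\sqrt\delta/n$. Let $R_k,D_k,X_k,\mu_k$ now denote the three-dimensional solutions in part (ii). Since $\mu_k\ge c\eta^2$ and $p-1\ge n/2$, we can fix an absolute constant $K$ such that

$$
(p-1)\mu_k\ge2\sqrt\delta,\qquad k=1,2 .\tag{15}
$$

Next fix $n_0$ so that $\tau_2=L^4K^2\delta/n^2\le\delta/2$ for $n\ge n_0$. Take $\delta_0\le1/16$ small enough that $\eta\le\eta_0$.

By (14), there are $b_k\in[0,1/2]$ with $\psi(b_k)=\delta-\tau_k$, and they satisfy

$$
\sqrt{\delta/3}\le b_2<b_1\le2\sqrt\delta,\qquad
b_1-b_2\le\frac{2(\tau_2-\tau_1)}{b_2}\le\frac{C\sqrt\delta}{n^2}.\tag{16}
$$

*The data and their solutions.* Set $\hat\Sigma_k=\hat A\oplus(I_p+b_kB)^{-1}$. We claim that at tolerance $\delta$ the solution is

$$
R=R_k\oplus0,\qquad D=D_k\oplus I_p,\qquad\mu=\mu_k,\qquad X=X_k\oplus\Big(-\frac{b_k}{\mu_k}B\Big).
$$

The second block of $X$ has zero diagonal, so the second block of $\Gamma$ can be taken to be zero. The second block of $\Lambda$ is $I_p+(b_k/\mu_k)B$, which is positive semidefinite by (15) and (16). The three matrix equations in (5) hold block by block, and the divergence equals $\tau_k+\psi(b_k)=\delta$. Proposition 3.1 and Theorems 4.1 and 5.1 prove the claim.

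The second block of $\hat\Sigma_k$ has spectrum in $[2/3,2]$, and $R\ne0$. Hence $\hat\Sigma_k\in\mathcal U(9,\delta)$.

*Comparison.* By (16), $0<\varepsilon\le C\sqrt\delta/n^2$. By Lemma 6.1(ii), the two optimal matrices $\Sigma$ differ by at least $c\sqrt\delta/n$, and the two optimal matrices $R$ by at least $c\delta^{1/4}n^{-1/2}$. The second blocks of the dual matrices differ by at least

$$
\frac{b_1}{\mu_1}-\frac{b_2}{\mu_2}\ge\frac{b_1}{2\mu_1}\ge cn .
$$

Dividing these three quantities by $\varepsilon$ proves the theorem for $n\ge n_0$.

*Small dimensions.* For $3\le n<n_0$, take $\eta=\delta^{1/4}$, decreasing $\delta_0$ if necessary. Use the data $\hat A\oplus I$ and $\Pi\hat A\Pi\oplus I$. By (5), their solutions are those of Lemma 6.1(i), extended by the blocks $R=0$, $D=I$ and $X=0$. Now $0<\varepsilon\le C\sqrt\delta$, while the differences in $\Sigma$, $X$ and $R$ are at least $2\sqrt\delta$, $4$ and $2\delta^{1/4}$. Since $n<n_0$, the powers of $n$ can be absorbed in $c$. ∎

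Every decomposition of the matrix $\Sigma_1$ in Lemma 6.1 is feasible for the robust problem with data $\hat A$ and tolerance $\tau_1$. Hence $R_1$ is also the classical minimum trace solution for $\Sigma_1$, and $\Pi R_1\Pi$ is the one for $\Pi\Sigma_1\Pi$. This verifies the example in the Introduction.

## VII. Conclusion

Any positive Kullback–Leibler tolerance makes minimum trace factor analysis Lipschitz stable, a property that the classical problem lacks. For data with bounded spectrum, the worst-case constant is of order $n^{3/2}\delta^{-1/4}$ for the factor covariance and $n^3\delta^{-1/2}$ for the dual matrix. Dual uniqueness and stability hold for all noise graphs, while chordal graphs are exactly those for which the primal solution is unique for every weight and all data.

Two questions remain open. We have not optimized the dependence on $\kappa$, which matters when the leading eigenvalues grow with $n$. Also, for $W=I$, an even hole destroys primal uniqueness for some data, but we do not know whether even holes are the only obstruction.
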